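\documentclass[twoside]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\title{\sc Testing Horn Functions and Union-Closed Families with Polynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean function is Horn when its satisfying assignments are closed under intersection or, after complementing the variables, under union. The best known tester for this property makes $n^{O(\sqrt{n})}$ queries at constant distance. In this paper, we show that polynomially many queries suffice. Specifically, we give a non-adaptive tester with one-sided error that makes $n^{O(\log(1/\varepsilon))}$ queries at distance $\varepsilon$. This matches a lower bound of Chen, De, Li, Nadimpalli and Servedio. We also extend their bound to all small distances, and so determine the non-adaptive query complexity up to a constant factor in the exponent: It is $(2n/L)^{\Theta(L)}$ with $L=\log_2(1/\varepsilon)$. The tester rests on a structural result. A family that is $\varepsilon$-far from union-closed has $\Omega(\varepsilon^2 2^n/n^2)$ pairs of members that differ in $O(\log(1/\varepsilon))$ elements and whose union is missing.
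\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper, we ask how many membership queries are needed to tell a Horn function from a function that is far from every Horn function. Horn functions are those that can be written as a conjunction of clauses with at most one positive literal each. They are a classical hypothesis class, both in learning with queries \cite{AFP92} and in extracting rules from data \cite{DP92,KKS95}. They are also exactly the functions whose satisfying assignments are closed under intersection, see e.g. \cite{DP92}. So, after complementing the variables, our question is about testing whether a family of subsets of an $n$-element set is closed under union. We put no bound on the number of clauses. A basic question about any hypothesis class is whether it can be tested with far fewer queries than it can be learned \cite{GGR98}. For monotone functions, the answer is yes: $O(n/\varepsilon)$ queries suffice for testing \cite{GGLRS00}, whereas learning to a small constant error under the uniform distribution takes $2^{\Omega(\sqrt{n})}$ queries \cite{BCOST15}. The latter bound carries over to Horn functions, because every decreasing function is Horn. Whether they can be tested with polynomially many queries has remained open.

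The closest work to ours is that of Chen, De, Li, Nadimpalli and Servedio \cite{CDLNS24}. They gave a tester for union-closedness with $\mathrm{poly}(n^{\sqrt{n\log(1/\varepsilon)}},1/\varepsilon)$ queries. They also proved that non-adaptive testers need $n^{\Omega(\log(1/\varepsilon))}$ queries, for $\varepsilon$ down to about $2^{-n^{0.49}}$. For constant $\varepsilon$, this leaves the complexity anywhere between a polynomial and $n^{O(\sqrt{n})}$. An upper bound of the same form holds for the more general property of subadditivity \cite{BK18}. See also \cite{Naik26} for lower bounds on testing union-closedness from copies of a quantum state. For two related properties, upper bounds of this form have turned out to reflect true hardness. Testing whether a family is intersecting takes $2^{\Omega(n^{1/4})}$ non-adaptive queries \cite{CDLNS24}, and the tester for submodularity in \cite{SV14} was recently shown to be nearly optimal \cite{PY26}.

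We show that union-closedness behaves differently: The lower bound in \cite{CDLNS24} is the right answer. We prove that $n^{O(\log(1/\varepsilon))}$ repetitions of a three-query test suffice. The test picks two nearby sets and checks that their union is in the family if both of them are. To analyze it, we describe a union-closed family by $n$ monotone functions, and we construct candidates for these functions from local information alone. The main step is to set aside the members that have many non-members directly above them. There are few such members and, without them, every failure of monotonicity of the candidates can be traced to a failure of the test.

We proceed as follows. Section \ref{sec:preliminaries} fixes the notation and recalls two known facts. Section \ref{sec:repair} shows how to repair a family that has few violations between nearby sets. Section \ref{sec:testing} derives the tester, proves that it is optimal among non-adaptive testers, and states the consequences for Horn and subadditive functions. Section \ref{sec:discussion} describes what remains open.

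\section{Preliminaries}\label{sec:preliminaries}

In this section, we define the testing problem. Let $[n]=\{1,\ldots,n\}$. We write $T+j$ for $T\cup\{j\}$ when $j\notin T$, and $\triangle$ for the symmetric difference. A family is a set $\F\subseteq 2^{[n]}$, and its elements are called members. The family is union-closed if $A\cup B\in\F$ for all $A,B\in\F$. Let
\[
\dist(\F)=\min\{\,2^{-n}\,|\F\triangle\G| : \G\subseteq 2^{[n]} \text{ is union-closed}\,\}.
\]
We say that $\F$ is $\varepsilon$-far from union-closed if $\dist(\F)\geq\varepsilon$.

An $\varepsilon$-tester is a randomized algorithm that asks whether sets of its choice belong to $\F$. It must accept with probability at least $2/3$ if $\F$ is union-closed, and reject with probability at least $2/3$ if $\F$ is $\varepsilon$-far from union-closed. It has one-sided error if it never rejects a union-closed family. It is non-adaptive if it chooses all its queries before seeing any answer. Distances and testers for other properties are defined in the same way.

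A violation is an ordered pair $(A,B)$ of members such that $A\cup B\notin\F$. Its width is $\max(|A\setminus B|,|B\setminus A|)$. Let $v_r(\F)$ denote the number of violations of width at most $r$. Note that if $(A,B)$ is a violation, then $(B,A)$ is a violation of the same width.

A function $g:2^{[n]}\to\{0,1\}$ is monotone if $g(S)\leq g(T)$ whenever $S\subseteq T$. An edge is a pair $(T,T+j)$, and it is decreasing for $g$ if $g(T)=1$ and $g(T+j)=0$. The following result of Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky is the only external result that our tester needs.

\begin{lemma}[\cite{GGLRS00}]\label{lem:monotone}
If $g:2^{[n]}\to\{0,1\}$ has $s$ decreasing edges, then some monotone function differs from $g$ on at most $2s$ sets.
\end{lemma}

The link between monotone functions and union-closed families is folklore.

\begin{lemma}\label{lem:representation}
Let $g_1,\ldots,g_n$ be monotone functions, and let
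\[
\G=\{\,T : g_i(T)=1 \text{ for all } i\in T\,\}.
\]
Then, $\G$ and $\G\setminus\{\emptyset\}$ are union-closed.
\end{lemma}

\begin{proof}
Let $A,B\in\G$ and $i\in A\cup B$, say $i\in A$. Then, $g_i(A\cup B)\geq g_i(A)=1$. Thus, $A\cup B\in\G$. Moreover, a union of non-empty sets is non-empty.
\end{proof}

Conversely, every union-closed family containing $\emptyset$ is of this form. It suffices to let $g_i(T)=1$ when $i$ belongs to the interior of $T$, i.e. the union of the members contained in $T$.

\section{Repair}\label{sec:repair}

In this section, we prove that a family with few violations of small width is close to union-closed. We fix an arbitrary family $\F$ and an integer $r\geq 1$. We call a violation narrow if its width is at most $r$, and we write $v=v_r(\F)$. Note that at most $v$ members occur in narrow violations, because each of them is the first entry of one.

Our plan is to define a local substitute for the interior, show that it decreases along few edges, and then apply Lemmas \ref{lem:monotone} and \ref{lem:representation}. The following example shows that the obvious substitute does not work.

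\begin{example}\label{ex:naive}
Let $n>2r$ and $\F=\{T : T\cap[2r]=\emptyset\}$. Consider the union of the members $A\subseteq T$ with $|T\setminus A|\leq r$. It equals $T\setminus[2r]$ if $|T\cap[2r]|\leq r$, and it is empty otherwise. So, it decreases along many edges, although $\F$ has no violations at all.
\end{example}

The trouble in the example is that every member has a large cube of non-members directly above it. We now make this notion precise. A \emph{gap} of a member $A$ is a set $R\subseteq[n]\setminus A$ such that
\[
A\cup R'\notin\F \text{ for every non-empty } R'\subseteq R.
\]
In other words, if $A\subseteq T$, then $T\setminus A$ is a gap of $A$ exactly when $A$ is maximal among the members contained in $T$. The empty set is always a gap, and every subset of a gap is a gap. We say that a member is \emph{light} if it has fewer than $2^r$ gaps, and \emph{heavy} otherwise. We will use the following two properties.

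\begin{itemize}
\item[(G1)] Every gap of a light member has size at most $r-1$.

\item[(G2)] Every heavy member has at least $2^r$ gaps of size at most $r$.
\end{itemize}

To see them, note that a gap of size at least $r$ contains a gap of size exactly $r$, whose subsets are $2^r$ gaps of size at most $r$. This proves G1. It also proves G2, unless all the gaps have size less than $r$, in which case G2 holds by definition.

The following lemma shows that two members can reach the same set through small gaps only if they form a narrow violation.

\begin{lemma}\label{lem:overlap}
Let $A$ and $B$ be distinct members contained in a set $T$. If $T\setminus A$ is a gap of $A$, $T\setminus B$ is a gap of $B$, and both gaps have size at most $r$, then $(A,B)$ is a narrow violation.
\end{lemma}

\begin{proof}
We have $B\setminus A\subseteq T\setminus A$ and $A\setminus B\subseteq T\setminus B$. Thus, both differences have size at most $r$. At least one of them is non-empty, say $B\setminus A$. Since it is a subset of a gap of $A$, we have $A\cup B=A\cup(B\setminus A)\notin\F$.
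\end{proof}

A packing argument now shows that heavy members are rare. Packings of disjoint intervals above the members of a union-closed family have been used for another purpose by Reimer \cite{Reimer03}.

\begin{lemma}\label{lem:heavy}
There are at most $2^{n-r}+v$ heavy members.
\end{lemma}

\begin{proof}
For each heavy member $A$, let
\[
\mathcal{Q}(A)=\{\,A\cup R : R \text{ is a gap of } A \text{ and } |R|\leq r\,\}.
\]
Then, $|\mathcal{Q}(A)|\geq 2^r$ by G2. Discard the at most $v$ members that occur in narrow violations. For the remaining heavy members, the families $\mathcal{Q}(A)$ are pairwise disjoint by Lemma \ref{lem:overlap}. Thus, at most $2^n/2^r$ heavy members remain.
\end{proof}

The next lemma is the reason for counting gaps. It shows that moving up a short distance from a light member leads to a light member, unless a narrow violation is present.

\begin{lemma}\label{lem:inherit}
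Let $A$ be a light member and $B$ a heavy member such that $A\subseteq B$ and $|B\setminus A|\leq r$. Then, there is a narrow violation $(B,B')$ such that $B\cap B'=A$.
\end{lemma}

\begin{proof}
By G2, $B$ has at least $2^r$ gaps of size at most $r$, whereas $A$ has fewer than $2^r$ gaps in total. Thus, some gap $R$ of $B$ with $|R|\leq r$ is not a gap of $A$. Note that $R$ is disjoint from $B$ and, hence, from $A$. Therefore, there is a non-empty set $R'\subseteq R$ such that $B'=A\cup R'$ is a member. Now, $B\cup B'=B\cup R'$ is not a member, because $R$ is a gap of $B$. Finally, $B\setminus B'=B\setminus A$ and $B'\setminus B=R'$ have size at most $r$, and $B\cap B'=A$.
\end{proof}

We can now define our substitute for the interior. A \emph{root} of a set $T$ is a light member $A\subseteq T$ such that $T\setminus A$ is a gap of $A$. Let $C(T)$ denote the union of the roots of $T$, with $C(T)=\emptyset$ if there are none. Note that a light member is a root of itself, and that it is a root of fewer than $2^r$ sets in total. The following two lemmas show that $C$ is nearly monotone, and that it fixes few non-members.

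\begin{lemma}\label{lem:edges}
There are at most $n2^rv$ edges $(T,T+j)$ such that $C(T)\not\subseteq C(T+j)$.
\end{lemma}

\begin{proof}
Consider such an edge. Some root $A$ of $T$ is not contained in $C(T+j)$. Let $B$ be maximal among the members satisfying $A\subseteq B\subseteq T+j$. Then, $(T+j)\setminus B$ is a gap of $B$. If $B$ were light, it would be a root of $T+j$, and we would have $A\subseteq B\subseteq C(T+j)$. Thus, $B$ is heavy. Moreover, $|B\setminus A|\leq|T\setminus A|+1\leq r$ by G1. By Lemma \ref{lem:inherit}, $A$ is the intersection of the two entries of a narrow violation.

So, there are at most $v$ possibilities for $A$. Given $A$, there are fewer than $2^r$ possibilities for $T$, and at most $n$ for $j$.
\end{proof}

\begin{lemma}\label{lem:fixed}
There are at most $2^rv$ non-empty sets $T\notin\F$ such that $C(T)=T$.
\end{lemma}

\begin{proof}
Consider such a set $T$. Since $C(T)\neq\emptyset$, it has a root $A$. Since $T$ is not a member, $A\neq T=C(T)$ and, thus, $T$ has a second root $B$. By G1 and Lemma \ref{lem:overlap}, $(A,B)$ is a narrow violation. So, there are at most $v$ possibilities for $A$ and, given $A$, fewer than $2^r$ possibilities for $T$.
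\end{proof}

We are ready to prove our main structural result.

\begin{theorem}\label{the:repair}
For every family $\F\subseteq 2^{[n]}$ and every integer $r\geq 1$,
\[
\dist(\F)\leq 2^{-r}+4n^2\,2^r\,\frac{v_r(\F)}{2^n}.
\]
In particular, if $\F$ is $\varepsilon$-far from union-closed and $r=\lceil\log_2(1/\varepsilon)\rceil+1$, then
\[
v_r(\F)\geq\frac{\varepsilon^2}{32n^2}\,2^n.
\]
\end{theorem}

\begin{proof}
For each $i\in[n]$, let $c_i(T)=1$ if $i\in C(T)$, and $c_i(T)=0$ otherwise. By Lemma \ref{lem:edges}, $c_i$ has at most $n2^rv$ decreasing edges. By Lemma \ref{lem:monotone}, there is a monotone function $g_i$ that differs from $c_i$ on at most $2n2^rv$ sets. Let $\mathcal{E}$ consist of the sets on which $g_i$ and $c_i$ differ for some $i$. Then, $|\mathcal{E}|\leq 2n^22^rv$.

Let $\G$ be the family that Lemma \ref{lem:representation} builds from $g_1,\ldots,g_n$, with $\emptyset$ removed if $\emptyset\notin\F$. Then, $\G$ is union-closed and $\emptyset\notin\F\triangle\G$. Moreover, a non-empty set $T\notin\mathcal{E}$ belongs to $\G$ if and only if $C(T)=T$.

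Now, let $T\in(\F\triangle\G)\setminus\mathcal{E}$, and consider two cases. If $T\in\F$, then $C(T)\neq T$. Thus, $T$ is not a root of itself, which means that $T$ is heavy. These sets are counted in Lemma \ref{lem:heavy}. If $T\notin\F$, then $C(T)=T$. These sets are counted in Lemma \ref{lem:fixed}. Therefore,
\[
|\F\triangle\G|\leq 2n^22^rv+(2^{n-r}+v)+2^rv\leq 2^{n-r}+4n^22^rv,
\]
which proves the first claim.

For the second claim, note that $2/\varepsilon\leq 2^r\leq 4/\varepsilon$. Then, the first claim gives $\varepsilon/2\leq(16n^2/\varepsilon)\,v/2^n$.
\end{proof}

In particular, a family without violations of width at most $r$ is within distance $2^{-r}$ of union-closed, whatever the dimension. The following example shows that this is optimal up to a factor of four.

\begin{example}\label{ex:tight}
Let $n\geq r+2$, and let $\F$ consist of the sets whose intersection with $[r+2]$ is either $[r+1]$ or $\{r+2\}$. Every violation has one entry of each kind and, thus, $v_r(\F)=0$. However, for each $Z\subseteq[n]\setminus[r+2]$, a union-closed family must disagree with $\F$ on $Z\cup[r+1]$, $Z\cup\{r+2\}$ or $Z\cup[r+2]$. Thus, $\dist(\F)\geq 2^{-r-2}$.
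\end{example}

\section{Testing}\label{sec:testing}

In this section, we turn Theorem \ref{the:repair} into a tester, and we study its optimality. We assume throughout that $2^{-n}\leq\varepsilon\leq 1/2$, and we write $L=\log_2(1/\varepsilon)$. Thus, $1\leq L\leq n$. Smaller values of $\varepsilon$ give the same problem as $\varepsilon=2^{-n}$.

\subsection{Upper Bound}\label{sec:upper}

Let $r=\lceil L\rceil+1$, and let $M$ denote the number of subsets of $[n]$ of size at most $r$. Consider the following algorithm.

\begin{center}
\begin{tabular}{rl}
& $\underline{Test(\F,\varepsilon)}$\\
\\
1 & repeat $\lceil 64n^2M^2/\varepsilon^2\rceil$ times\\
2 & \hspace{0.3cm} draw $A$ uniformly from $2^{[n]}$\\
3 & \hspace{0.3cm} draw $D$ and $R$ independently and uniformly\\
  & \hspace{0.3cm} from the subsets of $[n]$ of size at most $r$\\
4 & \hspace{0.3cm} $B=(A\setminus D)\cup R$\\
5 & \hspace{0.3cm} if $A\in\F$, $B\in\F$ and $A\cup B\notin\F$ then reject\\
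6 & accept
\end{tabular}
\end{center}

\begin{theorem}\label{the:upper}
The algorithm above is a non-adaptive $\varepsilon$-tester for union-closedness with one-sided error. It makes
\[
O(n^2M^2/\varepsilon^2)=(2n/L)^{O(L)}
\]
queries. For fixed $\varepsilon$, this is $O(n^{2\lceil L\rceil+4})$.
\end{theorem}

\begin{proof}
The queries do not depend on the answers, and the algorithm rejects only when it has found a violation. Assume that $\F$ is $\varepsilon$-far from union-closed. An iteration finds a given violation $(A,B)$ of width at most $r$ if it draws $A$, $D=A\setminus B$ and $R=B\setminus A$. These events are disjoint for different violations. By Theorem \ref{the:repair}, each iteration therefore rejects with probability at least
\[
\frac{v_r(\F)}{2^nM^2}\geq\frac{\varepsilon^2}{32n^2M^2}.
\]
Thus, the algorithm accepts with probability at most $e^{-2}<1/3$.

It remains to simplify the number of queries. Let $s=\min(r,n)$, so that $L\leq s\leq 3L$. Then, $M\leq(en/s)^s\leq(en/L)^{3L}\leq(2n/L)^{6L}$. Moreover, both $1/\varepsilon=2^L$ and $n\leq(n/L)2^L$ are at most $(2n/L)^L$. Finally, $M=O(n^r)$ for fixed $\varepsilon$.
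\end{proof}

Note that each iteration takes time polynomial in $n$. So, for fixed $\varepsilon$, the running time is polynomial too.

\subsection{Lower Bound}\label{sec:lower}

We now show that Theorem \ref{the:upper} is optimal among non-adaptive testers, up to the constant in the exponent. For $L$ up to about $n^{0.49}$, this is the lower bound of \cite{CDLNS24}. We use their construction, which is based on the random DNF formulas of Talagrand \cite{Talagrand96}. We retune the width of the terms so that all the values of $L$ are covered, and we include the whole argument.

Let $a$ be an integer such that $2\leq a\leq n/16$. Let $m=n-a$ and $w=\lceil\sqrt{an}\,\rceil$. Note that $8\leq w\leq m$ and $\sqrt{n}\leq w\leq 2\sqrt{an}$. Draw a uniformly random set $I\subseteq[n]$ of size $a$. Then, draw $2^w$ terms independently, where a term is a sequence of $w$ independent uniformly random elements of $[n]\setminus I$. Terms with different indices are regarded as different. A set satisfies a term if it contains all its entries. For each term $t$, draw independently a uniformly random set $Y_t\subseteq I$ and a fair coin.

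We define two random families $\F_{yes}$ and $\F_{no}$. A set that satisfies no term belongs to neither of them. A set that satisfies at least two terms belongs to both. A set $X$ that satisfies exactly one term $t$ belongs
\begin{itemize}
\item to $\F_{yes}$ if and only if $X\cap I=Y_t$, and

\item to $\F_{no}$ if and only if the coin of $t$ shows heads and $X\cap I\in\{Y_t,\,I\setminus Y_t\}$.
\end{itemize}

\begin{lemma}\label{lem:hard}
There is an absolute constant $0<\gamma<1$ such that the following statements hold.
\begin{itemize}
\item[(i)] $\F_{yes}$ is always union-closed.

\item[(ii)] The expectation of $\dist(\F_{no})$ is at least $\gamma4^{-a}$.

\item[(iii)] For any $q$ fixed queries, the distributions of the answers under $\F_{yes}$ and $\F_{no}$ are within total variation distance $q^2(4a/n)^{a/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Proof of (i)}

Let $A,B\in\F_{yes}$. If $A\cup B$ satisfies at least two terms, then it is a member. Otherwise, $A$, $B$ and $A\cup B$ all satisfy the same term $t$ and no other. Then, $A\cap I=B\cap I=Y_t$ and, thus, $(A\cup B)\cap I=Y_t$.

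\underline{Proof of (ii)}

Fix $I$, and let $Z\subseteq[n]\setminus I$ be such that $m/2\leq|Z|\leq m/2+m/w$. Then, $Z$ satisfies each term independently with probability $\lambda2^{-w}$, where $\lambda=(2|Z|/m)^w$ lies between $1$ and $e^2$. Since $\lambda2^{-w}\leq 1/2$, the probability that $Z$ satisfies exactly one term is
\[
\lambda(1-\lambda2^{-w})^{2^w-1}\geq e^{-2\lambda}\geq e^{-2e^2}.
\]
Moreover, $1\leq m/w\leq\sqrt{m}$. So, the range allowed for $|Z|$ contains at least $m/(2w)$ integers $k$, and each of them satisfies $\binom{m}{k}=\Omega(2^m/\sqrt{m})$. Therefore, the expected number of sets $Z\subseteq[n]\setminus I$ that satisfy exactly one term is $\Omega(2^m\sqrt{m}/w)=\Omega(2^m/\sqrt{a})$.

Assume that $Z$ satisfies exactly one term $t$. With probability $(1-2^{1-a})/2\geq 1/4$, the coin of $t$ shows heads and $Y_t\notin\{\emptyset,I\}$. In that case, $Z\cup Y_t$ and $Z\cup(I\setminus Y_t)$ belong to $\F_{no}$, whereas their union $Z\cup I$ does not. Every union-closed family disagrees with $\F_{no}$ on one of these three sets, and different sets $Z$ give disjoint triples. Thus, the expectation of $\dist(\F_{no})$ is $\Omega(2^{-a}/\sqrt{a})$, which is at least $\gamma4^{-a}$ for a suitable $\gamma$.

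\underline{Proof of (iii)}

We call a pair of queries $X,X'$ revealing if $I\subseteq X\triangle X'$ and there is a term that is the only term satisfied by $X$ and the only term satisfied by $X'$.

Fix $I$ and the terms, and assume that no pair is revealing. Given a term $t$, let $\mathcal{P}_t$ consist of the sets $X\cap I$ for the queries $X$ that satisfy $t$ and no other term. Then, $\mathcal{P}_t$ contains no two sets that are complementary in $I$. So, under either family, at most one element of $\mathcal{P}_t$ gives positive answers, and each element does so with probability $2^{-a}$. These outcomes are independent for different terms, and the remaining queries have the same answers under both families. Thus, the two distributions of answers coincide. It therefore suffices to show that a fixed pair is revealing with probability at most $(4a/n)^{a/2}$.

Let $d=|X\triangle X'|$. The probability that $I\subseteq X\triangle X'$ is $\binom{d}{a}/\binom{n}{a}\leq(d/n)^a$. Fix such a set $I$, and let $Z=X\setminus I$ and $Z'=X'\setminus I$. Then, $|Z\triangle Z'|=d-a$. By symmetry, we may assume that $|Z\setminus Z'|\geq(d-a)/2$. If $Z=\emptyset$, then $X$ satisfies no term. Otherwise, condition on the event that $t$ is the only term satisfied by $X$. Then, the entries of $t$ are independent and uniform in $Z$ and, thus, $X'$ satisfies $t$ with probability
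\[
\Big(1-\frac{|Z\setminus Z'|}{|Z|}\Big)^w\leq e^{-w(d-a)/(2n)}.
\]
The conditioning events for different terms $t$ are disjoint. Therefore, the pair is revealing with probability at most
\[
(d/n)^a\,e^{-wd/(2n)}\,e^{wa/(2n)}\leq\Big(\frac{2a}{ew}\Big)^ae^a\leq\Big(\frac{4a}{n}\Big)^{a/2},
\]
where the first inequality holds because $x^ae^{-wx/2}$ is maximized at $x=2a/w$ and $w\leq n$, and the second because $w\geq\sqrt{an}$.
\end{proof}

\begin{theorem}\label{the:tight}
There is an absolute constant $\varepsilon_0>0$ such that, for all $n$ and all $2^{-n}\leq\varepsilon\leq\varepsilon_0$, the optimal number of queries of a non-adaptive $\varepsilon$-tester for union-closedness is
\[
(2n/L)^{\Theta(L)}, \text{ where } L=\log_2(1/\varepsilon).
\]
This holds for both one-sided and two-sided error.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{the:upper}. For the lower bound, let $a=\lfloor L/256\rfloor$ and $\theta=\gamma4^{-a}$. Note that $a\leq n/16$. By choosing $\varepsilon_0$ small, we can make $a$ larger than any given constant, and ensure that $\varepsilon\leq\theta/2$. Since distances are at most one, Lemma \ref{lem:hard} (ii) implies that $\dist(\F_{no})\geq\theta/2\geq\varepsilon$ with probability at least $\theta/2$.

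Consider a non-adaptive $\varepsilon$-tester with $q$ queries and two-sided error. Taking the majority of $k=O(\log(1/\theta))=O(a)$ independent runs reduces its error probability to $\theta/8$. The resulting tester rejects $\F_{yes}$ with probability at most $\theta/8$ by Lemma \ref{lem:hard} (i), and it rejects $\F_{no}$ with probability at least $(\theta/2)(7/8)$. The difference is at least $\theta/4$. Applying Lemma \ref{lem:hard} (iii) for each outcome of the random choices of the tester gives $(kq)^2(4a/n)^{a/2}\geq\theta/4$. Therefore,
\[
q\geq\frac{\sqrt{\gamma}}{2k}\Big(\frac{n}{64a}\Big)^{a/4}\geq\frac{\sqrt{\gamma}\,2^{a/4}}{2k}\Big(\frac{2n}{L}\Big)^{a/4}\geq\Big(\frac{2n}{L}\Big)^{a/4},
\]
where the second inequality uses $a\leq L/256$, and the third holds once $a$ is large enough. Finally, note that $a\geq L/512$.
\end{proof}

\subsection{Adaptive Testers}\label{sec:adaptive}

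Theorem \ref{the:tight} says nothing about adaptive testers. However, they too need a polynomial number of queries for fixed $\varepsilon$, because monotonicity is a special case of union-closedness. Given $g:2^{[n-1]}\to\{0,1\}$, let
\[
\F_g=2^{[n-1]}\cup\{\,X+n : g(X)=1\,\}.
\]

\begin{lemma}\label{lem:reduction}
If $g$ is monotone, then $\F_g$ is union-closed. If $g$ is $2\varepsilon$-far from monotone, then $\F_g$ is $\varepsilon$-far from union-closed.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, let $\G$ be any union-closed family. For $X\subseteq[n-1]$, let $h(X)=1$ if $X'+n\in\G$ for some $X'\subseteq X$, and $h(X)=0$ otherwise. Then, $h$ is monotone. If $X\in\G$, then $h(X)=1$ if and only if $X+n\in\G$, because $X\cup(X'+n)=X+n$. Thus, $h(X)\neq g(X)$ implies that $X$ or $X+n$ belongs to $\F_g\triangle\G$. Therefore, $|\F_g\triangle\G|\geq 2\varepsilon\cdot 2^{n-1}$.
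\end{proof}

Chen, Waingarten and Xie proved that, for some constant distance, every adaptive tester for monotonicity with two-sided error makes $n^{1/3}/(\log n)^{O(1)}$ queries \cite{CWX17}. A query to $\F_g$ can be answered with at most one query to $g$. Together with Theorem \ref{the:upper}, this gives the following result.

\begin{corollary}
For every sufficiently small fixed $\varepsilon>0$, the optimal number of queries of an $\varepsilon$-tester for union-closedness, adaptive or not, is $n^{\Theta(1)}$.
\end{corollary}

\subsection{Horn and Subadditive Functions}\label{sec:horn}

Finally, we restate our results for functions. Given $f:2^{[n]}\to\{0,1\}$, recall that $f$ is Horn if and only if $f^{-1}(1)$ is closed under intersection, i.e. if and only if the family $\{[n]\setminus X : f(X)=1\}$ is union-closed. This correspondence is a bijection that preserves both distances and queries.

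\begin{corollary}
The property of being a Horn function has a non-adaptive $\varepsilon$-tester with one-sided error and $(2n/L)^{O(L)}$ queries. For $2^{-n}\leq\varepsilon\leq\varepsilon_0$, every non-adaptive $\varepsilon$-tester for it makes $(2n/L)^{\Omega(L)}$ queries.
\end{corollary}

So, for small fixed $\varepsilon$, testing Horn functions takes polynomially many queries, whereas learning them takes $2^{\Omega(\sqrt{n})}$ queries, as recalled in Section \ref{sec:introduction}.

A function $f:2^{[n]}\to\mathbb{R}_{\geq 0}$ is subadditive if $f(A\cup B)\leq f(A)+f(B)$ for all $A$ and $B$. The zeros of a subadditive function form a union-closed family. Conversely, a function with values in $\{0,1\}$ whose zeros form a union-closed family is subadditive. Thus, the distance from a $\{0,1\}$-valued function $f$ to the subadditive functions is $\dist(f^{-1}(0))$. For such functions, Theorem \ref{the:upper} therefore improves the bound of $2^{O(\sqrt{n\log(1/\varepsilon)}\log n)}$ queries for testing non-monotone subadditivity in \cite{BK18}.

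\section{Discussion}\label{sec:discussion}

We have shown that a family that is far from union-closed has many violations between sets that differ in only $O(\log(1/\varepsilon))$ elements. As a result, union-closed families and Horn functions can be tested with polynomially many queries at every fixed distance. We have also determined their non-adaptive query complexity at all small distances, up to a constant factor in the exponent. We have not tried to optimize that factor.

Two questions remain open. The first is whether adaptivity improves the dependence on $\varepsilon$. We have settled the adaptive complexity only for fixed $\varepsilon$, and only up to the degree of the polynomial. Our results do not exclude an adaptive tester with $\mathrm{poly}(n,1/\varepsilon)$ queries. The gaps of a light member can be listed adaptively with $O(n2^r)$ queries, by growing them one element at a time. However, we do not know how to find a second root of a given set without an exhaustive search. The second question is whether the improvement in Section \ref{sec:horn} extends to real-valued subadditive functions. Our argument does not apply to them directly, because their sublevel sets need not be union-closed.

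\end{document}
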